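# On the Capacity of Consistent, Stationary and Ergodic Finite-Alphabet Channels: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nguyen and Armand showed that the capacity of a consistent, stationary and ergodic channel with finite alphabets is unchanged when the inputs are required to be stationary and ergodic, and that it equals the supremum of the mutual information rates of such inputs. We give a short proof under the same hypotheses. It uses neither the Shannon–McMillan–Breiman theorem nor any comparison of entropy rates.**

**The main step is to append one fixed letter to each block of a block-independent input. The block boundaries can then be read from the input, so the sum of the block information densities is an ordinary ergodic sum. Markov's inequality shows that the true information density rarely falls much below this sum.**

***Index Terms*—Channel capacity, stationary inputs, ergodic channel, information spectrum, change of measure.**

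## I. Background

The capacity of a general point-to-point channel is determined by the lower tail of its information density [1]. For calculations one prefers a formula in terms of the mean of that density, the mutual information. Two forms are common. The first, associated with information stability [2], optimizes at each block length:

$$C=\lim_{n\to\infty}\frac1n\max_{X^n} I(X^n;Y^n).\tag{1}$$

The second optimizes over stationary and ergodic (SE) input processes:

$$C=\sup_{\text{SE }\mathbf X}\ \lim_{n\to\infty}\frac1n I(X^n;Y^n).\tag{2}$$

Nguyen and Armand [3, Theorem 11] established Eq. (2) for finite-alphabet channels that are consistent, stationary and ergodic, and applied it to a model of bit-patterned media recording. Their theorem is the subject of this paper.

Their proof has two stages. The Shannon–McMillan–Breiman theorem, applied to the input, the output and the pair, first replaces the information density by the mutual information rate. That rate is then evaluated for an input due to Feinstein [4], made of independent blocks with a random starting phase. This takes three identities saying that the random phase preserves entropy rates, together with a superadditivity inequality.

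Related problems have a long history. The equality of the suprema of mutual information rates over stationary and over SE inputs goes back to [4]–[7]; see also [8, Lemma 12.4.2]. It concerns means, so it does not remove the first stage. Mittelbach and Jorswieck [9] treat abstract alphabets, assuming ergodicity under block shifts and using Pinsker's limit theorem for the information density. Closest in spirit to our argument is that of Kim [10], who proves Eq. (1) from the ergodic theorem for sliding-block channels driven by ergodic noise. He decomposes the noise into ergodic modes, staggers the codewords so that they visit every mode, and decodes by strong typicality.

Our starting point is that the information density need not be shown to converge. A lower bound in probability, for well-chosen inputs, is enough, and it can be obtained by comparison with a sum over blocks. The obstacle is that ergodicity controls averages over all time indices, whereas this sum runs over block boundaries only. One marker letter per block removes the obstacle.

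### A. Mathematical Conventions

The input and output alphabets $\mathcal X$ and $\mathcal Y$ are finite, and logarithms are binary. We write $x_a^b=(x_a,\dots,x_b)$ and $x^b=x_1^b$. Boldface denotes one-sided infinite sequences, square brackets denote concatenation, and $\mathbb I$ denotes an indicator.

### B. Definitions

The left shift $T$ acts on pairs by $T(\mathbf x,\mathbf y)=(T\mathbf x,T\mathbf y)$. A process $\mathbf V$ is *stationary* if $T\mathbf V$ and $\mathbf V$ have the same law. It is *ergodic* if $\Pr(\mathbf V\in E)\in\{0,1\}$ for every event $E$ with $T^{-1}E=E$.

Besides elementary probability and entropy inequalities, we use three textbook facts (see [11] for the first two).

- *Ergodic theorem.* If $\mathbf V$ is SE and $F(\mathbf V)$ is almost surely bounded, then $\frac1n\sum_{t=0}^{n-1}F(T^t\mathbf V)\to\mathbb E[F(\mathbf V)]$ in probability.
- *Zero–one law.* A tail event of a sequence of independent random variables has probability $0$ or $1$.
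- *Fekete's lemma.* If $0\le a_{n+m}\le a_n+a_m$ for all $n,m\ge1$, then $a_n/n$ converges.

### C. Summary of Contributions and Structure

Section II states the theorem of [3] and reduces it to one lower bound, which Section III proves. For the same channels, the argument also yields Eq. (1), and Eq. (2) with all stationary inputs admitted. Section IV compares the two proofs. Our proof uses no result of [3].

The individual devices have precedents. Independent blocks with a random phase come from [4], as they do in [3]. Bounding a likelihood ratio by Markov's inequality is a standard technique [12], [13], and Lemma 3 below is of the kind used for mismatched decoding metrics [14]. Marking block boundaries is familiar from synchronization [15], although our marker never has to be detected at the output. The contribution is to combine these devices so that both stages of the earlier proof become unnecessary.

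## II. Shannon-Theoretic Capacity Formulation

### A. Consistent, Stationary and Ergodic Channels

Fix an integer $\lambda\ge0$. A *channel* is a sequence of conditional distributions $W_n(y^n|x^{n+\lambda})$, $n\ge1$. In [3] the input block is indexed from $1-\lambda_-$ to $n+\lambda_+$. We have only renumbered it, with $\lambda=\lambda_-+\lambda_+$.

An *input* is any sequence of distributions $P^{(n)}$ on $\mathcal X^{n+\lambda}$. It induces the joint distributions $P^{(n)}(x^{n+\lambda})W_n(y^n|x^{n+\lambda})$. We call it an *input process* if the $P^{(n)}$ are the marginals of a single process $\mathbf X$. Stationary inputs are input processes by definition. The following channel properties are those of [3].

**Definition 1.** A channel is *consistent* if, for every input process, the induced joint distributions are the marginals of a single process $(\mathbf X,\mathbf Y)$.

**Definition 2.** A channel is *stationary* if

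$$\sum_{\tilde v\in\mathcal Y^k}W_{n+k}\big([\tilde v,v]\,\big|\,[\tilde u,u]\big)=W_n(v|u)$$

for all $n,k\ge1$, $\tilde u\in\mathcal X^k$, $u\in\mathcal X^{n+\lambda}$ and $v\in\mathcal Y^n$. A consistent stationary channel is *ergodic* if $(\mathbf X,\mathbf Y)$ is ergodic whenever $\mathbf X$ is SE.

From now on the channel is consistent and SE. We record two direct consequences. First, consistency applied to deterministic inputs says that, for $N\ge n$, the first $n$ outputs under $W_N(\cdot|x^{N+\lambda})$ have law $W_n(\cdot|x^{n+\lambda})$. For any input process, $\Pr(Y^n=v\,|\,X^{N+\lambda})$ therefore equals $W_n(v|X^{n+\lambda})$ for all $N\ge n$. Since cylinders generate all events,

$$\Pr(Y^n=v\,|\,\mathbf X)=W_n(v|X^{n+\lambda})\quad\text{almost surely}.\tag{3}$$

Second, Definition 2 gives

$$\Pr\big(X_{k+1}^{k+n+\lambda}=u,\ Y_{k+1}^{k+n}=v\big)=\Pr\big(X_{k+1}^{k+n+\lambda}=u\big)\,W_n(v|u),$$

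so $(\mathbf X,\mathbf Y)$ is stationary whenever $\mathbf X$ is.

### B. Capacity Theorem

Given an input, let $Q_n$ be the law of $Y^n$, and put

$$i_n=\log\frac{W_n(Y^n|X^{n+\lambda})}{Q_n(Y^n)},\qquad I_n=\mathbb E[i_n]=I(X^{n+\lambda};Y^n),$$

$$\underline{\mathbf I}=\sup\Big\{\alpha\in\mathbb R:\ \lim_{n\to\infty}\Pr(i_n\le n\alpha)=0\Big\}.$$

As in [3], the capacity $C$ is the supremum of $\underline{\mathbf I}$ over all inputs, and $C_{SE}$ is its supremum over SE inputs. The operational meaning of $C$ is given by [1]. We also write $C_n=\max_{P^{(n)}}I_n$.

**Lemma 3.** *Let $\mathbf X$ be an input process, and let $g\ge0$ be a measurable function with $\mathbb E[g(\mathbf X,v)]\le1$ for every fixed $v\in\mathcal Y^n$. Then*

$$\mathbb E\big[g(\mathbf X,Y^n)\,2^{-i_n}\big]\le1 .$$

*Proof:* By Eq. (3), the left-hand side equals

$$\mathbb E\Bigg[\sum_{v:\,W_n(v|X^{n+\lambda})>0}Q_n(v)\,g(\mathbf X,v)\Bigg]\le\sum_vQ_n(v)\,\mathbb E[g(\mathbf X,v)]\le1.\qquad\blacksquare$$

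The next lemma is due to Verdú and Han [1, Theorem 8(h)].

**Lemma 4.** *Every input satisfies $\underline{\mathbf I}\le\liminf_n I_n/n$.*

*Proof:* Each $P^{(n)}$ is a marginal of some input process, so Lemma 3 with $g=1$ gives $\mathbb E[2^{-i_n}]\le1$. Since $z\ge-2^{-z}$ for all real $z$, we have $i_n\ge n\alpha\,\mathbb I(i_n>n\alpha)-2^{-i_n}$. Taking expectations gives $I_n/n\ge\alpha\Pr(i_n>n\alpha)-1/n$, and the right-hand side tends to $\alpha$ whenever $\alpha<\underline{\mathbf I}$. $\blacksquare$

The matching lower bound is proved in Section III.

**Proposition 5.** *For a consistent SE channel with finite alphabets and every $r\ge1$,*

$$C_{SE}\ge\frac{C_r}{r+\lambda+1}.$$

**Theorem 6.** *For a consistent SE channel with finite alphabets,*

$$C=C_{SE}=\sup_{\text{SE }\mathbf X}\ \lim_{n\to\infty}\frac1nI(X^{n+\lambda};Y^n).\tag{4}$$

*Moreover,*

$$C=\sup_{\text{Stationary }\mathbf X}\ \lim_{n\to\infty}\frac1nI(X^{n+\lambda};Y^n)=\lim_{n\to\infty}\frac{C_n}{n}.\tag{5}$$

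*All of these limits exist.*

Eq. (4) is [3, Theorem 11]. As there, SE inputs achieve the capacity in the sense of this equality of suprema.

*Proof:* For a stationary input, each of the three entropies in

$$I_n=H(X^{n+\lambda})+H(Y^n)-H(X^{n+\lambda},Y^n)$$

is subadditive in $n$, so $I_n/n$ converges by Fekete's lemma. For an arbitrary input,

$$\underline{\mathbf I}\ \overset{(a)}{\le}\ \liminf_{n\to\infty}\frac{I_n}{n}\ \le\ \liminf_{n\to\infty}\frac{C_n}{n}\ \le\ \limsup_{n\to\infty}\frac{C_n}{n}\ \overset{(b)}{\le}\ C_{SE},$$

where $(a)$ is Lemma 4 and $(b)$ follows from Proposition 5. Take the supremum over any class of inputs that contains the SE inputs. The leftmost term becomes at least $C_{SE}$, so every term becomes equal to $C_{SE}$. The classes of all inputs, of SE inputs and of stationary inputs give Eq. (4) and (5). $\blacksquare$

### C. Applicability to the Recording Channel

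The recording model of [3] is the binary channel $Y_t=X_{t-Z_t}$, where $\{Z_t\}$ is a binary Markov chain independent of the input. Suppose that the chain is stationary and that its transition probabilities lie in $(0,1)$. The channel is then consistent and SE with $\lambda=1$, as verified in [3, Section III-D]. The two formulas in Eq. (5) are obtained there from [8, Lemma 12.4.2] and from the theory of indecomposable channels [16]. In this case both now follow from Theorem 6 alone.

## III. Capacity Lower Bound

We prove Proposition 5. If $|\mathcal X|=1$, both sides vanish. Assume therefore that $|\mathcal X|\ge2$, and call one of the letters $0$.

Fix $r\ge1$ and a strictly positive distribution $P$ on $\mathcal X^{r+\lambda}$. Let $(U,V)$ have law $P(u)W_r(v|u)$, let $Q$ be the law of $V$, and set

$$s=r+\lambda+1,\qquad R=\frac{I(U;V)}{s}.$$

Since $I(U;V)$ is continuous in $P$, its supremum over strictly positive $P$ is $C_r$. It thus suffices to find an SE input with $\underline{\mathbf I}\ge R$.

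### A. The input

Let $U_0,U_1,\dots$ be independent blocks with law $P$, and let $\Theta$ be uniform on $\{0,\dots,s-1\}$ and independent of them. Define

$$\mathbf B=[U_0,0,U_1,0,U_2,0,\dots],\qquad\mathbf X=T^{\Theta}\mathbf B .$$

The process $\mathbf X$ is stationary because $T^s\mathbf B$ has the law of $\mathbf B$. If $T^{-1}E=E$, then $\{\mathbf X\in E\}=\{T^{js}\mathbf B\in E\}$ for every $j\ge0$. This is a tail event of $\{U_j\}$, so $\mathbf X$ is ergodic by the zero–one law. By the hypotheses on the channel, $(\mathbf X,\mathbf Y)$ is SE.

The markers reveal the block boundaries. Let

$$M=\{\mathbf x:\ x_s=x_{2s}=x_{3s}=\dots=0\}.$$

If $s$ divides $k$, then $T^k\mathbf B\in M$. Otherwise $B_{k+s},B_{k+2s},\dots$ occupy the same position in distinct blocks $U_j$. They are independent and identically distributed, and each is nonzero with positive probability, so $\Pr(T^k\mathbf B\in M)=0$. Hence, almost surely, for all $t\ge0$,

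$$T^t\mathbf X\in M\iff s\text{ divides }t+\Theta.\tag{6}$$

Let $f(u,v)=W_r(v|u)/Q(v)$, with $f(u,v)=0$ if $Q(v)=0$. For $n\ge r$, define

$$\varphi(\mathbf x,\mathbf y)=\begin{cases}f(x^{r+\lambda},y^r),&\mathbf x\in M,\\[2pt]1,&\mathbf x\notin M,\end{cases}\qquad\quad g_n(\mathbf x,y^n)=\prod_{t=0}^{n-r}\varphi(T^t\mathbf x,T^t\mathbf y).$$

The product involves $\mathbf y$ only through $y^n$. Write $G_n=g_n(\mathbf X,Y^n)$. For every $\delta>0$,

$$\Pr\big(i_n\le n(R-2\delta)\big)\le\Pr\big(\log G_n<n(R-\delta)\big)+\Pr\big(G_n2^{-i_n}\ge2^{n\delta}\big).\tag{7}$$

We show that both terms on the right tend to $0$.

### B. The first term

By Eq. (6), the event $\{\mathbf X\in M\}$ coincides almost surely with $\{\Theta=0\}$. It has probability $1/s$, and by Eq. (3) the conditional law of $(X^{r+\lambda},Y^r)$ on it is that of $(U,V)$. Thus $\log\varphi(\mathbf X,\mathbf Y)$ almost surely takes one of finitely many real values, and

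$$\mathbb E[\log\varphi(\mathbf X,\mathbf Y)]=\frac1s\,\mathbb E[\log f(U,V)]=R .$$

The ergodic theorem, applied to $(\mathbf X,\mathbf Y)$ and $\log\varphi$, gives $\frac1n\log G_n\to R$ in probability. The first term therefore tends to $0$.

### C. The second term

Fix $y^n$ and condition on $\Theta=\theta$. By Eq. (6), the factors of $g_n(\mathbf X,y^n)$ equal $1$ except at the times $t=js-\theta$, and at such a time $T^t\mathbf X$ begins with $U_j$. Therefore

$$\mathbb E\big[g_n(\mathbf X,y^n)\,\big|\,\Theta=\theta\big]\ \overset{(a)}{=}\prod_{j:\ 0\le js-\theta\le n-r}\mathbb E\Big[f\big(U_j,\,y_{js-\theta+1}^{js-\theta+r}\big)\Big]\ \overset{(b)}{\le}\ 1,$$

where $(a)$ holds because $\Theta,U_0,U_1,\dots$ are independent, and $(b)$ holds because $\sum_uP(u)f(u,v)\le1$ for every $v$. Averaging over $\theta$ shows that $g_n$ satisfies the hypothesis of Lemma 3. Hence $\mathbb E[G_n2^{-i_n}]\le1$, and by Markov's inequality the second term is at most $2^{-n\delta}$.

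Eq. (7) now gives $\underline{\mathbf I}\ge R-2\delta$ for every $\delta>0$. This proves Proposition 5. $\blacksquare$

## IV. Concluding Remarks

The proof above shares two ingredients with [3]: the stationarity and ergodicity of a block input with a random phase, and Lemma 4. Both are taken from earlier work there, and both are proved here in a few lines. Four other ingredients of [3] are no longer needed:

- the Shannon–McMillan–Breiman theorem for the input, the output and the pair;
- the three identities equating entropy rates before and after the phase is randomized;
- the analysis of the channel's response to block-stationary inputs and their shifts;
- the superadditivity of mutual information over independent input blocks.

In their place stand the marker, one ergodic average of a function with finitely many values, and one application of Markov's inequality.

The saving comes from how the memory of the channel is handled. In Section III-C the output word is held fixed, so dependence between output blocks plays no part, and the random phase simply averages out. The memory enters only in Section III-B, where the marker allows the ergodicity hypothesis to be applied exactly as it is stated.
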